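\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prp}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{An Exact Throughput Formula for a Road with Spillback and\\
Flow-Triggered Disruptions of Fixed Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
For roads with stochastic capacity and spillback, the known necessary and sufficient conditions for stability are typically separated by a gap.
We close this gap for a homogeneous kinematic-wave road with a triangular fundamental diagram.
Disruptions may occur anywhere on the road, and they are flow-triggered: their local rate is proportional to the flow in excess of the disrupted capacity.
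When the disruptions have a fixed duration and are spread uniformly, with optional bottlenecks at both ends, we obtain the throughput in closed form.
Without the end bottlenecks, it is given by a ratio of two Bessel functions.
The formula is exact for every road length and every frequency, duration, and magnitude of the disruptions.
For exponential durations, we obtain explicit upper and lower bounds, and an exact formula if only the two ends can be disrupted.
For long uniform roads and durations with a sufficiently light tail, we show that the throughput determines the limiting queue per unit length at every inflow below it.
We also derive bounds for disruptions that occur independently of the traffic, and the many-link limit of the discharge rate of a saturated tandem fluid queue with exponential capacities redrawn in each time slot.\\

\noindent\emph{Keywords}: Kinematic wave model, queue spillback, stability analysis, stochastic capacity, throughput.

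\section{Introduction}

A road loses capacity whenever a vehicle stalls, parks, or yields to a pedestrian.
Each such disruption sends a queue upstream and a gap downstream.
The queue caused by one disruption can be absorbed by the gap caused by another, so the losses do not simply add up.
This article asks how much traffic the road can carry once these interactions are taken into account.

Two lines of work address this question.
The first uses queueing links in series.
Two unreliable links with a single buffer can be solved exactly \cite{sev62}, whereas longer lines are mostly treated by approximations \cite{dg92} or by limit theorems with implicit constants \cite{martin02}.
For transportation systems, Jin and Amin \cite{jin19} derived a necessary condition and a sufficient condition for the stability of two fluid queueing links.
They used the resulting bounds to compare numerically the effects of the magnitude of disruptions, their frequency, and the buffer size.
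Related conditions are available for freeways and networks \cite{jin19tac,tang20}, again with a gap in general.
The second line of work uses the kinematic wave model \cite{newell93,daganzo05}, in which spillback has a finite speed.
The closest study is by Daganzo and Knoop \cite{dk16}, who considered a long street blocked at random points by pedestrians.
They derived bounds on its capacity and calibrated an approximate formula by simulation.

Specifically, we consider a homogeneous road of finite length that obeys the kinematic wave model with a triangular fundamental diagram.
A constant inflow $r$ joins an infinite buffer at the entrance.
A disruption lowers the capacity at one point from $u_1$ to $u_2$.
Disruptions are \emph{flow-triggered}: they occur at a rate proportional to the local flow in excess of $u_2$.
For full blockages ($u_2=0$), this means a fixed risk per vehicle and per unit distance.
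It is the counterpart of operation-dependent failures in production lines \cite{dg92}, and it differs from \cite{jin19,dk16}, where disruptions are independent of the traffic.
The road starts free of queues and disruptions, with an arbitrary queue at the entrance.

The main results are Propositions~\ref{Prp_Stable}--\ref{Prp_Markov}.

First, we show that the delay at the exit is exactly the value of a heaviest-chain problem for Poisson points in a strip.
This gives a necessary and sufficient condition for stability, for any spatial distribution of disruptions and any duration with a finite second moment (Proposition~\ref{Prp_Stable}).

Second, we evaluate this condition for disruptions of fixed duration $d$ that are spread uniformly, with optional bottlenecks at the two ends (Proposition~\ref{Prp_Exact}).
Without the end bottlenecks, let $R$ be the total rate of disruptions when the road flows at capacity, and let $\theta$ be the number of vehicles that the road can store.
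Then the road is stable if and only if
\begin{align}
r<u_2+\frac{u_1-u_2}{1+g},\qquad
g=dR\,\frac{4I_2(z)}{zI_1(z)},\qquad
z=2\sqrt{R\theta/u_1},
\label{Eq_Main}
\end{align}
where $I_k$ is the modified Bessel function of the first kind.
No parameter is assumed to be small or large.

Third, we treat exponential durations through an inequality for finite partially ordered sets (Proposition~\ref{Prp_Markov}).
It gives the exact throughput when only the two ends can be disrupted.
For a uniform road without end bottlenecks, we obtain explicit bounds on $g$ that differ by a factor of at most $3/2$.

Our proofs build on several known ideas.
Increasing chains of random points describe blocking in airplane boarding \cite{bachmat09}, and their growth is governed by Hammersley's particle process \cite{ad95,cp12}.
We find the steady state of this process on an interval by the matrix product method of Derrida et al.\ \cite{dehp93}.
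Its lattice counterparts, the exclusion process with parallel update \cite{ers99} and geometric last passage percolation on a strip \cite{bcy24,barraquand24}, have already been solved.
Our steady state is a continuum version of theirs, and we verify it directly.
The contribution here is the exact reduction of the kinematic wave model to this process, the stability conditions that follow, and the extensions beyond fixed durations.

With \eqref{Eq_Main}, we rank the parameters of a uniform road.
In terms of elasticities, the throughput loss is most sensitive to the magnitude of the disruptions, then to their duration, then to their frequency, and least to the storage.
We also find when an end bottleneck matters on a long road, and we derive the queue per unit length on a long uniform road.
In addition, we connect our results to disruptions that are independent of the traffic and to tandem fluid queues with instantaneous spillback.

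Section~\ref{Sec_Model} describes the model, and Section~\ref{Sec_Stable} proves the stability conditions.
Section~\ref{Sec_Analysis} examines the throughput.
Section~\ref{Sec_Discussion} covers the two related models, and Section~\ref{Sec_Conclude} concludes.

\section{System model}
\label{Sec_Model}

Consider a road of length $\ell$ with a triangular fundamental diagram, free-flow speed $v$, backward wave speed $w$, and capacity $u_1$.
Let $\tau=\ell(1/v+1/w)$.
The \emph{storage} of the road, i.e.\ its jam density times its length, is $\theta=u_1\tau$.
We label the point at distance $x$ from the entrance by $y=x(1/v+1/w)\in[0,\tau]$.
As in \cite{newell93}, we set the clock at that point back by $x/v$, so that free-flow travel takes no time.
Then $(y,t)$ can influence $(y',t')$ precisely when
\begin{align}
t'-t\ge(y-y')^+,\qquad\text{which we write as }(y,t)\preceq(y',t').
\label{Eq_Order}
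\end{align}
This relation is a partial order.

Traffic arrives at the constant \emph{inflow rate} $r$.
Initially, $q_0\ge0$ vehicles wait at the entrance, and there is no queue or disruption on the road.
Disruption $i$ reduces the capacity at $y_i$ to $u_2\in[0,u_1)$ during $[t_i,t_i+d_i]$.
We index the disruptions so that $0\le t_1\le t_2\le\cdots$, with finitely many in any bounded time interval.
Since disruptions cannot hold back a flow of at most $u_2$, we take $r>u_2$ throughout.

Let $N(y,t)$ be the number of vehicles that have passed $y$ by time $t$.
In the variational form of the kinematic wave model \cite{daganzo05}, $N$ is the largest function on $[0,\tau]\times[0,\infty)$ such that
\begin{subequations}
\label{Eq_System}
\begin{align}
&N(y',t')-N(y,t)\le u_1(t'-t)&&\text{if }(y,t)\preceq(y',t'),\label{Eq_Sa}\\
&N(y,0)\le0,\quad N(0,t)\le q_0+rt,\label{Eq_Sb}\\
&N(y_i,t')-N(y_i,t)\le u_2(t'-t)&&\text{if }t_i\le t\le t'\le t_i+d_i.\label{Eq_Sc}
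\end{align}
\end{subequations}
The case $y>y'$ of \eqref{Eq_Sa} expresses spillback.
It is convenient to put
\begin{align*}
\Delta=u_1-u_2,\qquad M=\frac{N-u_2t}{\Delta},\qquad
\rho=\frac{r-u_2}{\Delta},\qquad m_0=\frac{q_0}{\Delta}.
\end{align*}
Then $M$ is the largest solution of \eqref{Eq_System} with $(u_1,u_2,r,q_0)$ replaced by $(1,0,\rho,m_0)$.
It has the following Lax--Hopf form.

\begin{lmm}
\label{Lmm_LH}
Let $M_0(y,t)=\min\{t,m_0+\rho t\}$, and define recursively
\begin{align*}
n_i&=M_{i-1}(y_i,t_i),\\
\varphi_i(y,t)&=n_i+\max\{(y_i-y)^+,\,t-t_i-d_i\},\\
M_i&=\min\{M_{i-1},\varphi_i\}.
\end{align*}
Then $M=\inf_iM_i$, and $M(y,t)=M_{i-1}(y,t)$ for $t\le t_i$.
\end{lmm}

\begin{proof}
Each of the functions $f=M_0,\varphi_1,\varphi_2,\ldots$ satisfies \eqref{Eq_Sa}, is nonnegative and nondecreasing in $t$, and obeys $f(y,t)\le f(y',t)+(y'-y)^+$.
These properties pass to infima.
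Hence, for $t\le t_i$,
\[
M_{i-1}(y,t)\le n_i+(y_i-y)^+\le\varphi_i(y,t).
\]
Thus $M_*=\inf_iM_i$ equals $M_{i-1}$ up to time $t_i$.
For $t\in[t_i,t_i+d_i]$ we get $n_i\le M_*(y_i,t)\le\varphi_i(y_i,t)=n_i$.
So $M_*$ satisfies all three constraints.

Let $M'$ be any solution.
By \eqref{Eq_Sa} and \eqref{Eq_Sb}, $M'\le M_0$.
If $M'\le M_{i-1}$, then \eqref{Eq_Sc} gives $M'(y_i,t)\le n_i$ for all $t\le t_i+d_i$.
Fix $(y,t)$ and put $h=\varphi_i(y,t)-n_i$.
If $h\le t$, then $M'(y,t)\le M'(y_i,t-h)+h\le n_i+h$.
If $h>t$, then $M'(y,t)\le t\le n_i+h$.
By induction, $M'\le M_*$.
\end{proof}

In particular, $\partial_tM\in[0,1]$, so the flow $\partial_tN$ lies between $u_2$ and $u_1$.
We now specify how disruptions occur.
Let $\nu$ be a measure on $[0,\tau]$ with total mass $R\in(0,\infty)$.

\begin{asm}
\label{Asm_Trigger}
Disruptions start with intensity
\[
\frac{\partial_tN(y,t)-u_2}{u_1-u_2}\,\nu(dy)\,dt.
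\]
That is, given the first $i$ disruptions, the next one is the earliest point after $t_i$ (with $t_0=0$) of a Poisson process with intensity $\partial_tM_i(y,t)\,\nu(dy)\,dt$.
The durations are drawn independently from a distribution $F$ on $(0,\infty)$ with a finite second moment.
\end{asm}

Thus $\nu$ gives the rate of disruptions in traffic that flows at capacity.
An atom of $\nu$ is a localized bottleneck.
We use two constructions of this process.
\begin{enumerate}
\item[(C1)] Take Poisson points $(y,t)$ with intensity $\nu(dy)\,dt$.
In order of time, retain each with probability $\partial_tM_i(y,t)$, where $i$ points have been retained so far.
\item[(C2)] Take Poisson points $(y,n)$, $n>0$, with intensity $\nu(dy)\,dn$.
The point $(y,n)$ starts a disruption at $y$ when $M(y,\cdot)$ first reaches $n$.
\end{enumerate}
In (C2), the history up to $t_i$ reveals only the region $n\le M(y,t_i)$, and the points outside this region remain Poisson.
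The region then grows at rate $\partial_tM_i$ until it meets a point, as Assumption~\ref{Asm_Trigger} requires.
The second coordinate of the point that starts disruption $i$ is the number $n_i$ of Lemma~\ref{Lmm_LH}.

The \emph{total queue length} is $Q(t)=q_0+rt-N(\tau,t)$.
It counts the delayed vehicles, both at the entrance and on the road.
Following \cite{jin19}, we call the road \emph{stable} if there is $K<\infty$ such that, for every $q_0\ge0$,
\begin{align}
\limsup_{t\to\infty}\frac1t\int_0^t\E[Q(t')]\,dt'\le K.
\label{Eq_Bounded}
\end{align}
The \emph{throughput} $J_{\max}$ is the supremum of the inflows for which the road is stable.

\section{Stability conditions for the road}
\label{Sec_Stable}

We first express the stability condition through a growth rate $g$ (Section~\ref{Sec_Chain}).
We then compute $g$ for fixed durations (Section~\ref{Sec_Fixed}) and bound it for exponential durations (Section~\ref{Sec_Markov}).

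\subsection{Necessary and sufficient condition: Heaviest chains}
\label{Sec_Chain}

Let $\Pi$ be a Poisson process on $[0,\tau]\times\mathbb R$ with intensity $\nu(dy)\,dn$, whose points carry independent weights with distribution $F$.
A \emph{chain} is a set of points that is totally ordered by \eqref{Eq_Order}, with $n$ in place of $t$.
Let $L(m,n)$ be the largest total weight of a chain in $[0,\tau]\times[m,n]$.
Since $L$ is subadditive, Kingman's theorem \cite{kingman73} gives a finite constant
\begin{align}
g=\lim_{n\to\infty}\frac{\E[L(0,n)]}{n}
=\lim_{n\to\infty}\frac{L(0,n)}{n}
=\lim_{n\to\infty}\frac{L(-n,0)}{n}\quad\text{a.s.}
\label{Eq_g}
\end{align}
Next, define
\begin{align}
s=\frac1\rho-1=\frac{u_1-r}{r-u_2},\qquad
W=\sup_{m\ge0}\,[L(-m,0)-sm].
\label{Eq_W}
\end{align}

\begin{prp}
\label{Prp_Stable}
Under Assumption~\ref{Asm_Trigger}, the road is stable if and only if
\begin{align}
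r<J_{\max}=u_2+\frac{u_1-u_2}{1+g}.
\label{Eq_J}
\end{align}
If \eqref{Eq_J} holds, then $Q(t)$ converges in distribution to $Q_\infty=(r-u_2)W$, and $\E[Q(t)]\to\E[Q_\infty]<\infty$.
Otherwise, $Q(t)\to\infty$ in probability.
\end{prp}

To interpret the result, take $u_2=0$, so that $n$ labels vehicles.
A stop is passed on to the stopped vehicle and its followers at all points downstream.
It is passed upstream only to those followers that do not fit on the road in between.
This is the relation $\preceq$.
Delays add up along a chain, while the delays of incomparable disruptions overlap.
The step from this observation to \eqref{Eq_J} is in the spirit of the saturation rule \cite{bf95}.

\begin{proof}[Proof of Proposition~\ref{Prp_Stable}]
\emph{Step 1: The delay at the exit.}
Use (C2) with the points $p_i=(y_i,n_i)$ of $\Pi$ that have $n_i>0$, and take their weights as the durations.
The function $\eta(n)=(sn-m_0/\rho)^+$ is continuous and nondecreasing on $[0,\infty)$.
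By Lemma~\ref{Lmm_LH}, for $n\ge0$ we have $M(y,t)\le n$ if and only if
\begin{align*}
t\le T(y,n):=n+\max\Big\{\eta(n),\ \max_{p_i\preceq(y,n)}(t_i+d_i-n_i)\Big\}.
\end{align*}
Only finitely many points enter the maximum, so $T$ is finite.
Hence $M(y,t)\to\infty$, and every point eventually starts a disruption.

By (C2), $t_i=\lim_{n\uparrow n_i}T(y_i,n)$.
Almost surely, no two distinct points satisfy \eqref{Eq_Order} with equality.
Therefore,
\[
t_i+d_i-n_i=d_i+\max\Big\{\eta(n_i),\ \max_{p_j\prec p_i}(t_j+d_j-n_j)\Big\}.
\]
We iterate this recursion and use the monotonicity of $\eta$.
Since $p_i\preceq(\tau,n)$ just means $n_i\le n$, we obtain
\[
T(\tau,n)=n+\max_{0\le m\le n}[\eta(m)+L(m,n)].
\]
Put $W_n=T(\tau,n)-(n-m_0)/\rho$. Then
\begin{align}
W_n=\max\Big\{\frac{m_0}{\rho}+L(0,n)-sn,\ V_n\Big\},\qquad
V_n=\max_{0\le m\le n}[L(m,n)-s(n-m)].
\label{Eq_Wn}
\end{align}
Since $Q(t)=\Delta\,(m_0+\rho t-M(\tau,t))$, for $0\le x\le t+m_0/\rho$ we have
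\begin{align}
Q(t)\ge(r-u_2)x\iff W_{m_0+\rho(t-x)}\ge x.
\label{Eq_QW}
\end{align}
For larger $x$, the left side is impossible.
By stationarity, $V_n$ has the law of the supremum in \eqref{Eq_W} restricted to $m\le n$, which increases to $W$.
Note that \eqref{Eq_J} is equivalent to $s>g$.

\emph{Step 2: The case $s>g$.}
Choose $c>0$ with $\E[L(0,c)]<sc$.
The variables $U_j=L(-jc,-(j-1)c)$ are i.i.d.\ with finite variance, and
\[
W\le sc+\sup_{k\ge0}\sum_{j=1}^k(U_j-sc).
\]
The supremum of a random walk with negative drift and finite variance has a finite mean \cite[Ch.~X]{asmussen03}, so $\E[W]<\infty$.
The first term in the maximum defining $W_n$ tends to $-\infty$ a.s., so $W_n\to W$ in distribution.
Moreover, $W_n\le V_n+m_0/\rho$, which gives $\Pr\{W_n\ge x\}\le\Pr\{W+m_0/\rho\ge x\}$.
Now \eqref{Eq_QW} and dominated convergence give the convergence of $Q(t)$ and of its mean.
The limits do not depend on $q_0$, so \eqref{Eq_Bounded} holds.

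\emph{Step 3: The case $s\le g$.}
List the points with $n<0$ in decreasing order of $n$.
Cut the list into \emph{cycles} wherever two consecutive values of $n$ differ by more than $\tau$.
Let $X_j$ be the weight of the heaviest chain in cycle $j$.
Let $Y_j$ be the distance in $n$ from the first point of cycle $j$ to the first point of cycle $j+1$.
The pairs $(X_j,Y_j)$ are i.i.d.\ with finite means.
Points in different cycles are always comparable, so $L$ is additive over cycles.
The law of large numbers gives
\begin{align}
g=\E[X_1]/\E[Y_1]>0.
\label{Eq_Cycle}
\end{align}
Thus $X_j-gY_j$ has mean zero.
It is not constant, because the gap that ends a cycle is random and independent of the rest of that cycle.
Hence its partial sums are a.s.\ unbounded above \cite[Ch.~VIII]{asmussen03}, and $W=\infty$ a.s.
By \eqref{Eq_Wn} and \eqref{Eq_QW}, $Q(t)\to\infty$ in probability, so \eqref{Eq_Bounded} fails.
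\end{proof}

\subsection{Fixed durations: Closed-form throughput}
\label{Sec_Fixed}

Suppose that the disruptions are spread uniformly, with additional bottlenecks at the entrance and the exit:
\begin{align}
\nu(dy)=\alpha\,dy+a\,\delta_0(dy)+b\,\delta_\tau(dy),\qquad \alpha,a,b\ge0.
\label{Eq_nu}
\end{align}
Thus $R=\alpha\tau+a+b$. With the convention $0^0=1$, define
\begin{align}
Z(\tau)=\sum_{i,j,m\ge0}\frac{(i+j+1)\,a^ib^j\alpha^m\,\tau^{2m+i+j}}{m!\,(m+i+j+1)!},
\qquad G(\alpha,a,b)=\frac{Z'(\tau)}{Z(\tau)}.
\label{Eq_Z}
\end{align}

\begin{prp}
\label{Prp_Exact}
Suppose that Assumption~\ref{Asm_Trigger} and \eqref{Eq_nu} hold and that every disruption lasts for time $d$.
Then $g=d\,G(\alpha,a,b)$. Hence the road is stable if and only if
\[
r<u_2+\frac{u_1-u_2}{1+d\,Z'(\tau)/Z(\tau)}.
\]
\end{prp}

Two cases are particularly simple.
Put $z=2\tau\sqrt\alpha$ and $\chi=I_2/I_1$.
If $a=b=0$, then $Z=2I_1(z)/z$, and
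\begin{align}
G(\alpha,0,0)=2\sqrt\alpha\,\chi(z),
\label{Eq_Uniform}
\end{align}
which gives \eqref{Eq_Main}.
If $\alpha=0$, then $Z=(ae^{a\tau}-be^{b\tau})/(a-b)$, and
\begin{align}
G(0,a,b)=\frac{a^2e^{a\tau}-b^2e^{b\tau}}{ae^{a\tau}-be^{b\tau}},
\label{Eq_Two}
\end{align}
with the limiting value $a+a/(1+a\tau)$ when $a=b$.

The idea of the proof is to follow the length of the longest chain as a function of position, with $n$ playing the role of time.
The jumps of this function form a Markov process of particles.
We exhibit a steady state of this process, whose normalizing constant is $Z$.

\begin{proof}[Proof of Proposition~\ref{Prp_Exact}]
Since $g$ is proportional to $d$, we may take $d=1$.

\emph{Step 1: The particle process.}
Let $h_n(y)$ be the length of the longest chain of points $p_i\preceq(y,n)$ with $n_i>0$.
Then $h_n$ is a nondecreasing step function, and $h_n(\tau)=L(0,n)$.
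While no point of $\Pi$ arrives,
\[
h_{n+\delta}(y)=h_n(\min\{y+\delta,\tau\}).
\]
A point at position $x$ replaces $h(y)$ by $\max\{h(y),h(x)+1\}$ for all $y\ge x$.
These rules apply to any initial profile.
They are monotone and commute with the addition of constants.

Place a particle at each unit jump of $h$.
Within this proof, $0<y_1<\cdots<y_k\le\tau$ denote the positions of the particles, and $y_0=0$, $y_{k+1}=\tau$.
The particles move left at unit speed and disappear at $0$.
Points arrive at rate $R$ and act as follows:
\begin{itemize}
\item A point at $x\in(0,\tau)$ moves the nearest particle on its right to $x$.
If there is none, it creates a particle at $x$ and raises $h(\tau)$ by one.
\item A point at $0$ removes the leftmost particle. If there is none, it raises $h(\tau)$ by one.
\item A point at $\tau$ creates a particle there and raises $h(\tau)$ by one.
\end{itemize}
Thus $h(\tau)$ increases at rate
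\begin{align}
b+\alpha(\tau-y_k)+a\mathbf 1_{k=0}.
\label{Eq_Rate}
\end{align}

\emph{Step 2: A candidate steady state.}
Consider words in two letters $A$ and $B$.
Given a word, delete adjacent pairs $BA$ until a word $A^iB^j$ remains.
As in the matching of brackets, the outcome does not depend on the order of the deletions.
If $m$ pairs were deleted, give the word the value $\alpha^ma^ib^j$.
Extend this value linearly, and denote it by $\la\cdot\ra$. Then
\begin{align}
\la XBAY\ra=\alpha\la XY\ra,\qquad \la AX\ra=a\la X\ra,\qquad\la XB\ra=b\la X\ra.
\label{Eq_Rules}
\end{align}
We may therefore compute with the relation $BA=\alpha$.
The value of a word is nonnegative and at most exponential in its length, so all the series below converge absolutely.

With $l_i=y_{i+1}-y_i$, put
\[
C_i=Be^{l_iA},\qquad\omega=e^{l_0A}C_1\cdots C_k,\qquad p_k(y_1,\ldots,y_k)=\la\omega\ra.
\]
Expanding $e^{\tau(A+B)}$ according to the number of letters $B$ gives $\sum_k\int\omega\,dy=e^{\tau(A+B)}$, where the integrals are over ordered positions.
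A word of length $2m+i+j$ reduces to $A^iB^j$ if and only if it arises by inserting $i+j+1$ balanced bracket words, with $m$ pairs in total, before, between, and after the letters of $A^iB^j$.
By the ballot formula, there are
\[
\frac{(i+j+1)\,(2m+i+j)!}{m!\,(m+i+j+1)!}
\]
such words.
Hence $\la e^{\tau(A+B)}\ra=Z(\tau)$, and the densities $p_k/Z$ define a probability measure $\pi$ on particle configurations.

\emph{Step 3: The balance equation.}
Consider test functions $f=\exp(-\sum_i\psi(y_i))$, where $\psi\ge0$ is continuously differentiable on $\mathbb R$ and vanishes on $(-\infty,0]$.
Let $\mathsf P$ be the transition kernel for the arrival of one point, and let
\[
\mathcal Lf=-\sum_i\partial_if+R(\mathsf Pf-f).
\]
We claim that $\pi(\mathcal Lf)=0$.

Integrate the first term by parts.
The direction $(1,\ldots,1)$ is tangent to the faces $y_i=y_{i+1}$ with $1\le i<k$, so only the faces $y_1=0$ and $y_k=\tau$ contribute.
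On the latter face, $p_k=bp_{k-1}$, and its contribution cancels that of the points arriving at $\tau$.
What remains of $Z\pi(\mathcal Lf)$ is the integral of $f$ against the sum of the following five densities.
\begin{enumerate}
\item[(i)] Drift: $\sum_i\partial_ip_k=\la A\omega\ra-\la\omega A\ra=a\la\omega\ra-\la\omega A\ra$.
\item[(ii)] Exit at $0$: $p_{k+1}(0,y_1,\ldots,y_k)=\la B\omega\ra$.
\item[(iii)] A point in $[0,\tau)$ with no particle on its right: $\alpha p_{k-1}(y_1,\ldots,y_{k-1})$ if $k\ge1$, and $ap_0$ if $k=0$.
Both equal $\la\omega A\ra$; for $k\ge1$ this uses $C_kA=\alpha e^{l_kA}$.
\item[(iv)] A point that removes or moves a particle: with $D(l)=\int_0^le^{xA}Be^{(l-x)A}\,dx$, this is
\[
\Gamma=a\la D(l_0)C_1\cdots C_k\ra
+\alpha\sum_{i=1}^k\la e^{l_0A}C_1\cdots C_{i-1}D(l_i)C_{i+1}\cdots C_k\ra.
\]
\item[(v)] Loss: $-(a+b+\alpha\tau)\la\omega\ra$.
\end{enumerate}
Their sum is $\Gamma+\la B\omega\ra-(b+\alpha\tau)\la\omega\ra$.

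The derivative of $e^{xA}Be^{(l-x)A}$ in $x$ is $e^{xA}(AB-\alpha)e^{(l-x)A}$.
Integrating over $[0,l]$, we obtain
\begin{align}
AD(l)-\alpha l\,e^{lA}=e^{lA}B-Be^{lA}.
\label{Eq_Comm1}
\end{align}
Multiplying on the left by $B$ and taking $l=l_i$ gives
\begin{align}
\alpha D(l_i)-\alpha l_iC_i=C_iB-BC_i.
\label{Eq_Comm2}
\end{align}
Apply \eqref{Eq_Comm1} and the rule $\la AX\ra=a\la X\ra$ to the first term of $\Gamma$, and apply \eqref{Eq_Comm2} to the others.
The commutators telescope, and $\sum_{i=0}^kl_i=\tau$. Therefore,
\[
\Gamma-\alpha\tau\la\omega\ra=\la\omega B\ra-\la B\omega\ra=b\la\omega\ra-\la B\omega\ra.
\]
So the five densities sum to zero, and the claim holds.

\emph{Step 4: The growth rate.}
Let $S_\delta$ move all particles left by $\delta$ and discard those that reach $0$.
Then $f\circ S_\delta$ is again a test function, and Step 3 gives
\[
\frac{d}{d\delta}\Big[e^{-R\delta}\pi(f\circ S_\delta)\Big]
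=-Re^{-R\delta}\,\pi\big(\mathsf P(f\circ S_\delta)\big).
\]
Hence $\pi(f)=\int_0^\infty Re^{-R\delta}\pi(\mathsf P(f\circ S_\delta))\,d\delta$.
The test functions determine the law of a configuration.
So, if the configuration has law $\pi$ just before the first point, it has law $\pi$ just before every point.

By (iii) and \eqref{Eq_Rules}, the mean of \eqref{Eq_Rate} under $\pi$ is
\[
b+\frac1Z\sum_k\int\la\omega A\ra\,dy
=\frac{\la e^{\tau(A+B)}(A+B)\ra}{Z}=\frac{Z'(\tau)}{Z(\tau)}=G.
\]
Each point thus raises $h(\tau)$ with probability $G/R$.
By monotonicity, the increase of $h(\tau)$ over the first $j$ points differs from the length of the longest chain among them by at most the initial number of particles.
Divided by $j$, this increase lies in $[0,1]$ and tends to $g/R$ a.s.
Taking expectations gives $g=G$.
\end{proof}

\subsection{Exponential durations: Comparison by thinning}
\label{Sec_Markov}

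Now suppose that each disruption is cleared at a constant rate $\mu$, as in \cite{jin19}.
Write $G_p=G(p\alpha,pa,pb)$ for $0<p\le1$.

\begin{prp}
\label{Prp_Markov}
Suppose that Assumption~\ref{Asm_Trigger} and \eqref{Eq_nu} hold and that the durations are exponential with rate $\mu$. Then
\begin{align}
2G_{1/2}\le\mu g\le\int_0^1G_p\,\frac{dp}{p}.
\label{Eq_Markov}
\end{align}
If $\alpha=0$, the left inequality is an equality.
If $a=b=0$, then \eqref{Eq_Markov} reads
\begin{align}
2\sqrt{2\alpha}\;\chi(z/\sqrt2)\le\mu g\le\frac2\tau\log\frac{2I_1(z)}{z},
\label{Eq_Markov2}
\end{align}
and the right side is at most $3/2$ times the left side.
\end{prp}

Through \eqref{Eq_J}, the lower bound on $g$ gives a necessary condition for stability, and the upper bound gives a sufficient one.
The lower bound says that exponential disruptions cost at least as much throughput as fixed disruptions that are twice as long and half as frequent.
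For $\alpha=0$, the result and \eqref{Eq_Two} solve the case of two Markovian bottlenecks joined by a road, a kinematic-wave counterpart of the two-machine line of \cite{sev62}.

The proof uses two lemmas.

\begin{lmm}
\label{Lmm_Poset}
Let $\mathcal P$ be a finite partially ordered set.
Let $H(\mathcal P)$ be the mean weight of its heaviest chain under independent exponential weights with mean one.
Let $H_2(\mathcal P)$ be twice the mean length of its longest chain after each element is retained independently with probability $1/2$.
Then $H(\mathcal P)\ge H_2(\mathcal P)$.
Equality holds if $\mathcal P$ has no three pairwise incomparable elements.
\end{lmm}

\begin{proof}
Both quantities vanish on the empty set.
Otherwise, let $\mathcal P$ have $k$ minimal elements, and let $x$ range over them.
View the weights as durations of tasks, each of which starts when all its predecessors are complete.
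The heaviest chain gives the total completion time, so the memoryless property yields
\[
H(\mathcal P)=\frac1k+\frac1k\sum_xH(\mathcal P\setminus\{x\}).
\]
By induction, it suffices to show that $\sum_x[H_2(\mathcal P)-H_2(\mathcal P\setminus\{x\})]\le1$, with equality if $k\le2$.

Condition on the retained non-minimal elements, and let $h$ be the length of their longest chain.
Let $S$ be the set of minimal elements of $\mathcal P$ that lie below one such chain of length $h$; if $h=0$, this means all minimal elements.
Then $S$ is nonempty.
The longest retained chain has length $h+1$ if some element of $S$ is retained, and length $h$ otherwise.
Thus deleting $x$ shortens it, by one, exactly when $x$ is the only retained element of $S$.
The sum above therefore equals $2\E[\,|S|\,2^{-|S|}]$.
Finally, $2j2^{-j}\le1$ for all integers $j\ge1$, with equality for $j=1,2$.
\end{proof}

\begin{lmm}
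\label{Lmm_chi}
For $z>0$, we have $0<z\chi'(z)/\chi(z)<1$.
\end{lmm}

\begin{proof}
This standard fact follows from $\chi'=1-\chi^2-3\chi/z$ and $\chi=z/4-z^3/96+\cdots$.
We have $\chi'>0$ near $0$.
At a first zero of $\chi'$ we would have $\chi''=3\chi/z^2>0$, which is impossible.
Similarly, $\phi=\chi/z$ satisfies $z\phi'=1-z^2\phi^2-4\phi$, and $\phi'<0$ near $0$.
At a first positive zero of $\phi'$ we would have $\phi''=-2\phi^2<0$, which is also impossible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prp_Markov}]
Apply Lemma~\ref{Lmm_Poset} to the points of $\Pi$ in $[0,\tau]\times[0,n]$.
Take expectations, divide by $n$, and let $n\to\infty$.
Retaining each point with probability $1/2$ halves $\nu$, so Proposition~\ref{Prp_Exact} gives $\mu g\ge2G_{1/2}$.
If $\alpha=0$, the points form two chains, one at each end of the road, and equality holds.

For the upper bound, we use the standard decomposition of weights into layers (cf.\ \cite{martin02b}), $d_i=\int_0^\infty\mathbf 1_{d_i>t}\,dt$.
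It gives $L(0,n)\le\int_0^\infty L_t(0,n)\,dt$, where $L_t$ is the length of the longest chain of points with $d_i>t$.
These points have intensity $e^{-\mu t}\nu(dy)\,dn$, and $\E[L_t(0,n)]/n\le Re^{-\mu t}$.
Dominated convergence and the substitution $p=e^{-\mu t}$ complete the proof of \eqref{Eq_Markov}.

If $a=b=0$, then by \eqref{Eq_Uniform} the upper bound equals $4\sqrt\alpha\int_0^1\chi(xz)\,dx$.
Since $\chi$ is the derivative of $\log(2I_1(z)/z)$, we obtain \eqref{Eq_Markov2}.
Lemma~\ref{Lmm_chi} gives $\chi(xz)\le\chi(z/\sqrt2)\max\{1,\sqrt2\,x\}$.
The last factor integrates to $3/(2\sqrt2)$ over $[0,1]$, which yields the ratio $3/2$.
\end{proof}

\section{Throughput analysis of the road}
\label{Sec_Analysis}

We now use these results to see how the throughput and the queue depend on the parameters.
Assumption~\ref{Asm_Trigger} remains in force.

As a baseline, take a 10~km road with $v=80$~km/h, $w=20$~km/h, $u_1=2000$~veh/h, $u_2=0$, and $a=b=0$.
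Let $R=10$ per hour, and let each disruption last one minute.
Then $z=5$, $g\approx0.0959$, and $J_{\max}\approx1825$~veh/h.
Adding up the durations without regard to overlap would give $g=1/6$ and about 1714~veh/h.
With exponential durations of the same mean, \eqref{Eq_Markov2} places $J_{\max}$ between 1783 and 1791~veh/h.

\subsection{Magnitude, duration, frequency, and storage}

Consider fixed durations with $a=b=0$, and hold $u_1$ constant.
By \eqref{Eq_Main}, the throughput loss $u_1-J_{\max}=\Delta g/(1+g)$ is a function of the magnitude $\Delta$, the duration $d$, the frequency $R$, and the storage $\theta$.
Put $\epsilon=\frac12\big(1-z\chi'(z)/\chi(z)\big)$.
Logarithmic differentiation gives the elasticities of the loss:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cccc}
Parameter & $\Delta$ & $d$ & $R$ & $\theta$\\\hline
Elasticity & $1$ & $1/(1+g)$ & $(1-\epsilon)/(1+g)$ & $-\epsilon/(1+g)$
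\end{tabular}
\end{center}
By Lemma~\ref{Lmm_chi}, $0<\epsilon<1/2$.
The absolute values therefore decrease strictly from left to right, for all parameter values.

Three conclusions follow.
More storage raises the throughput.
With $dR$ fixed, fewer and longer disruptions lower it.
The magnitude is the most influential parameter.
These are the counterparts, for the present model, of the numerical findings in \cite{jin19}.
For a road operator, shortening the disruptions by a given percentage gains more throughput than making them rarer by the same percentage.

\subsection{Bottlenecks at the ends}

On a long road, the effect of an end bottleneck has a threshold, like the boundary-induced transitions in \cite{dehp93}.

\begin{cor}
Fix $\alpha>0$ and $a,b\ge0$, and let $\sigma=\max\{a,b,\sqrt\alpha\}$.
Then $G(\alpha,a,b)\to\sigma+\alpha/\sigma$ as $\tau\to\infty$.
\end{cor}

\begin{proof}
Put $c_k=k\alpha^{-k/2}\sum_{i+j=k-1}a^ib^j$, with $c_0=0$.
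Then \eqref{Eq_Z} gives $\tau Z=\sum_{k\ge1}c_kI_k(z)$.
Since $2I_k'=I_{k-1}+I_{k+1}$,
\[
G+\frac1\tau=\sqrt\alpha\;
\frac{c_1I_0(z)+\sum_{k\ge1}(c_{k-1}+c_{k+1})I_k(z)}{\sum_{k\ge1}c_kI_k(z)}.
\]
Recall that $I_k\le I_0$, and that $I_k(z)/I_0(z)\to1$ as $z\to\infty$.
If $\max\{a,b\}<\sqrt\alpha$, then $\sum_kc_k<\infty$, and the fraction tends to $2$.
Otherwise $\sum_kc_k=\infty$, so any finite set of terms becomes negligible.
Since $c_{k+1}/c_k\to\sigma/\sqrt\alpha$, the fraction then tends to $\sigma/\sqrt\alpha+\sqrt\alpha/\sigma$.
\end{proof}

Thus, for fixed durations and in the limit of a long road, an end bottleneck costs no throughput until its rate exceeds $\sqrt\alpha$.
Beyond that rate, only the worse of the two ends matters.

\subsection{Queue length on a long road}

Now let $a=b=0$, and allow any duration distribution with
\begin{align}
\int_0^\infty\sqrt{1-F(t)}\,dt<\infty.
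\label{Eq_Tail}
\end{align}
We recall the following result \cite[Theorem~2.1]{cp12}.
Take planar Poisson points of unit intensity, with independent weights from $F$.
Under \eqref{Eq_Tail}, there is $\gamma\in(0,\infty)$ such that the weight of the heaviest increasing chain in $[0,tx]\times[0,tx']$, divided by $t$, tends to $\gamma\sqrt{xx'}$ a.s.\ and in expectation.
By Scheff\'e's lemma, it also converges in $L^1$.
Put $g_\infty=\gamma\sqrt\alpha$ and $J_\infty=u_2+\Delta/(1+g_\infty)$.

\begin{prp}
\label{Prp_Queue}
Suppose that Assumption~\ref{Asm_Trigger} and \eqref{Eq_Tail} hold, with $\nu(dy)=\alpha\,dy$.
Let $\tau\to\infty$ with $\alpha$ fixed.
Then $J_{\max}\ge J_\infty$ and $J_{\max}\to J_\infty$.
For $u_2<r<J_\infty$, the steady-state queue satisfies
\begin{align}
\frac{Q_\infty}{\theta}\longrightarrow
\frac{u_1-r}{2u_1}\left[1-\sqrt{1-\left(\frac{(u_1-J_\infty)(r-u_2)}{(J_\infty-u_2)(u_1-r)}\right)^2}\,\right]
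\label{Eq_Queue}
\end{align}
in probability.
\end{prp}

The rate and the duration distribution enter \eqref{Eq_Queue} only through $J_\infty$.
Given $u_1$ and $u_2$, the throughput of a long road thus determines its entire curve of queue against inflow.

\begin{proof}[Proof of Proposition~\ref{Prp_Queue}]
Extend $\Pi$ to all $y\in\mathbb R$.
The map $(y,n)\mapsto(n,n+y)$ preserves area and turns $\preceq$ into the coordinatewise order.
The points that count for $L(0,n)$ lie in a square of side $n+\tau$, so $g\le g_\infty$.
Squares of side $\tau/2$, placed corner to corner along $y=\tau/2$, lie in the strip, and their chains can be concatenated.
Hence $\liminf_{\tau\to\infty}g\ge g_\infty$, which proves the claims about $J_{\max}$.

Next, for each $x>0$,
\begin{align}
L(-x\tau,0)/\tau\to\Lambda(x):=g_\infty\sqrt{x(x+1)}\quad\text{in }L^1.
\label{Eq_Shape}
\end{align}
For the upper bound, the relevant points lie in a rectangle with sides $x\tau$ and $(x+1)\tau$.
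For the lower bound, cut its increasing diagonal into $k$ equal pieces.
All but at most $2x+2$ of the rectangles spanned by the pieces lie in the strip.
Concatenate their heaviest chains, let $\tau\to\infty$, and then let $k\to\infty$.
Both sides of \eqref{Eq_Shape} are monotone in $x$, and $\Lambda$ is continuous.
So the convergence is uniform on bounded intervals, in probability.

Since $s>g_\infty$, we can choose $x_0>0$ and $\delta>0$ with $\Lambda(x_0)\le(s-2\delta)x_0$.
Put $U_j=L(-jx_0\tau,-(j-1)x_0\tau)/\tau$.
By the maximal ergodic inequality,
\[
\Pr\Big\{\sup_{k\ge1}\frac1k\sum_{j=1}^k|U_j-\Lambda(x_0)|>\delta x_0\Big\}
\le\frac{\E|U_1-\Lambda(x_0)|}{\delta x_0}\longrightarrow0.
\]
Outside this event, $L(-x\tau,0)/\tau-sx\le(s-\delta k)x_0$ for $(k-1)x_0<x\le kx_0$.
This is negative when $k>s/\delta$, so the supremum in \eqref{Eq_W} is confined to a bounded range of $x=m/\tau$.
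Consequently, in probability,
\[
\frac W\tau\longrightarrow\max_{x\ge0}\,[\Lambda(x)-sx]=\frac{s-\sqrt{s^2-g_\infty^2}}{2}.
\]
Multiplying by $(r-u_2)/u_1$ and using $g_\infty=(u_1-J_\infty)/(J_\infty-u_2)$ gives \eqref{Eq_Queue}.
\end{proof}

\section{Further discussion}
\label{Sec_Discussion}

In the model of \cite{jin19}, disruptions are independent of the traffic, and spillback is instantaneous.
We consider these two features in turn.

\subsection{Disruptions independent of the traffic}

Suppose that disruptions start at the points of a Poisson process with intensity $\nu(dy)\,dt$, regardless of the flow.
The durations are as in Assumption~\ref{Asm_Trigger}, and $g$ is still defined by \eqref{Eq_g}.
With $u_2=0$, fixed durations, and uniform $\nu$, this is a finite-length version of the street in \cite{dk16}.

\begin{prp}
\label{Prp_Exo}
With disruptions independent of the traffic, the road is stable if $u_2<r<u_1-\Delta g$, and it is unstable if $r\ge u_1-\Delta g/(1+g)$.
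\end{prp}

The two thresholds differ by $\Delta g^2/(1+g)$.
For the baseline road with fixed durations, they are about 1808 and 1825~veh/h.

\begin{proof}[Proof of Proposition~\ref{Prp_Exo}]
By (C1), a subset of the disruptions satisfies Assumption~\ref{Asm_Trigger}.
The remaining ones add constraints to \eqref{Eq_System} and can only increase $Q(t)$.
So the second claim follows from Proposition~\ref{Prp_Stable}.

For the first claim, we have $1-\rho>g$.
Use the notation of Lemma~\ref{Lmm_LH}, and let $e_i=t_i+d_i$.
Call disruption $i$ \emph{redundant} if $\varphi_i\ge\varphi_j$ everywhere for some $j<i$.
Omitting the redundant terms changes none of the functions $M_i$.

Let $i$ be non-redundant. One possibility is $n_i=M_0(y_i,t_i)$, and then
\[
e_i-n_i=d_i+((1-\rho)t_i-m_0)^+.
\]
Otherwise, $n_i=\varphi_j(y_i,t_i)$ for a non-redundant $j<i$, and then
\[
e_i-n_i\le d_i+e_j-n_j,\qquad n_i-n_j\ge(y_j-y_i)^+.
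\]
In this case $(y_j,e_j)\preceq(y_i,e_i)$.
Indeed, if $e_i-e_j<(y_j-y_i)^+$, then $n_i-e_i\ge n_j-e_j$.
Since also $n_i+(y_i-y)^+\ge n_j+(y_j-y)^+$ for all $y$, disruption $i$ would be redundant.

By iteration, there is $t'\le t_i$ such that $e_i-n_i$ is at most $((1-\rho)t'-m_0)^+$ plus the weight of a chain of end points $(y_j,e_j)$, all with $t_j\in[t',t_i]$.
Extend the Poisson process to negative times.
Its end points, weighted by the durations, then have the same law as $\Pi$.
Let $\tilde L$ be their heaviest-chain function.
Let $O(t)$ be the total duration of the disruptions in progress at time $t$, so that $\E[O(t)]\le R\,\E[d_1^2]$.

Now $M(\tau,t)$ equals either $M_0(\tau,t)$ or $\varphi_i(\tau,t)$ for a non-redundant $i$ with $t_i\le t$.
Also, $t-\varphi_i(\tau,t)\le e_i-n_i$.
The members of the chain that end after $t$ are in progress at $t$. Therefore,
\[
\frac{Q(t)}{\Delta}\le O(t)+\max\Big\{m_0+\tilde L(0,t)-(1-\rho)t,\
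\max_{0\le t'\le t}\big[\tilde L(t',t)-(1-\rho)(t-t')\big]\Big\}.
\]
The maximum has the form \eqref{Eq_Wn}, with $1-\rho$ in place of $s$.
By Step 2 in the proof of Proposition~\ref{Prp_Stable}, its mean has a finite limit that does not depend on $m_0$.
This proves \eqref{Eq_Bounded}.
\end{proof}

\subsection{Tandem fluid queues with many links}

The same Bessel ratio arises for fluid queueing links with instantaneous spillback, once time and traffic volume exchange roles.
Consider $k\ge2$ such links in series.
Link 1 never runs out of traffic.
Each other link starts empty and has buffer size $\theta/(k-1)$.
In each time slot of unit length, link $j$ has capacity $u_2+\xi_j$.
The variables $\xi_j$ are exponential with rate $R/k$, independently over links and slots.
With this scaling, the smallest capacity in a slot has mean $u_2+1/R$ for every $k$.
Every link discharges as much as its capacity and the buffers allow.

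\begin{prp}
\label{Prp_Tandem}
The long-time average discharge rate $J_k$ of this line exists and is constant a.s., and
\[
\lim_{k\to\infty}J_k=u_2+\frac1R\,\frac{zI_1(z)}{4I_2(z)},\qquad z=2\sqrt{R\theta}.
\]
\end{prp}

\begin{proof}
Put $y_j=(j-1)\theta/(k-1)$, and let $X_j(t)+u_2t$ be the cumulative discharge of link $j$.
Then $X$ is the largest solution of
\[
X_j(0)=0,\qquad\dot X_j\le\xi_j,\qquad X_j\le X_l+(y_l-y_j)^+\quad\text{for all }j,l.
\]
Within the slot that starts at the integer time $i$,
\begin{align}
X_j(i+t)=\min_l\big[X_l(i)+\xi_lt+(y_l-y_j)^+\big],\qquad0\le t\le1.
\label{Eq_Slot}
\end{align}
Indeed, the right side bounds every solution and satisfies the buffer constraints.
It also satisfies the capacity constraint, since it is concave in $t$ with initial slope at most $\xi_j$.

Now take $\Pi$ with $\tau=\theta$, unit weights, and $\nu=(R/k)\sum_j\delta_{y_j}$.
Let $g_k$ be its growth rate, and define $h_n$ as in the proof of Proposition~\ref{Prp_Exact}.
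Put $\hat X_j(i)=\min\{n\ge0:h_n(y_j)\ge i\}$.
Almost surely, a point $(y_l,n)$ ends a chain of length $i+1$ if and only if $n>\hat X_l(i)$.
Hence $\hat X$ satisfies \eqref{Eq_Slot} with $t=1$, where $\xi_l$ is the distance from $\hat X_l(i)$ to the next point at $y_l$.
The vectors $\hat X(0),\ldots,\hat X(i)$ reveal only the points $(y_l,n)$ with $n\le\hat X_l(i)$.
Given these vectors, the distances are therefore independent and exponential with rate $R/k$.
So $\hat X$ has the same law as $X$ at integer times.
Since $h_n(\theta)/n\to g_k$, we obtain $J_k=u_2+1/g_k$.

It remains to let $k\to\infty$.
Use the same $n$-coordinates for every $k$.
Give each point the position $\theta\lfloor kU\rfloor/(k-1)$, where $U$ is a uniform variable on $(0,1)$ attached to that point.
The cycles in \eqref{Eq_Cycle} do not depend on $k$, and the positions converge to $\theta U$.
Almost surely, the order within the first cycle eventually agrees with the limiting order.
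Its longest chain is bounded by its number of points, which has a finite mean.
By \eqref{Eq_Cycle} and dominated convergence, $g_k\to G(R/\theta,0,0)=4R\chi(z)/z$.
\end{proof}

\section{Concluding Remarks}
\label{Sec_Conclude}

We have given a necessary and sufficient stability condition for a homogeneous kinematic-wave road with a triangular fundamental diagram and flow-triggered disruptions.
The condition is in closed form for fixed durations on a uniform road with end bottlenecks, and for exponential durations when only the ends can be disrupted.
For exponential durations along the whole road, and for disruptions that are independent of the traffic, our explicit results are bounds only.
Exact formulas for these two cases, for a bottleneck in the interior of a road that is itself subject to disruptions, and for merges and splits remain to be found.

\end{document}
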